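\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\def\R{\mathbb R}
\def\la{\langle}
\def\ra{\rangle}
\def\h{\hfill\square}
\def\ER{\exists\mathbb R}
\def\AR{\forall\mathbb R}
\def\QQ{\mathcal Q}
\def\tQ{\widetilde Q}
\def\ox{\bar x}
\def\ve{\varepsilon}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf THE COMPLEXITY OF SOLUTION EXISTENCE AND GLOBAL OPTIMALITY\\
FOR A LOCATION PROBLEM WITH NEGATIVE WEIGHTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent\textbf{Abstract.} We consider the unconstrained Fermat--Torricelli problem for finitely many points with weights of both signs. An inversion links two questions left open by An, Nam and Yen: whether a solution exists when the total weight is zero, and whether a critical point is globally optimal. For rational data, with the dimension part of the input, we determine the complexity of both. If the total weight is zero and only one weight is negative, a solution exists exactly when the points are collinear. With two negative weights, deciding existence is complete for the existential theory of the reals. If only one weight is negative, every critical point with negative value is globally optimal. Without this sign condition, testing global optimality is $\AR$-complete, and even finding a point within distance $1$ of a local solution is NP-hard. In contrast, in fixed dimension and for nonnegative total weight, a global $\ve$-solution can be computed in time polynomial in the input size and $\log(1/\ve)$, also when the points are replaced by polytopes.}

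\medskip
\noindent{\bf Key words.} Fermat--Torricelli problem, attraction and repulsion, solution existence, d.c. programming, existential theory of the reals.

\section{Introduction and Problem Formulation}

In the Fermat--Torricelli problem one minimizes a weighted sum of Euclidean distances to finitely many points. For positive weights the problem is convex. Its numerical study goes back to Weiszfeld \cite{W} and Kuhn \cite{K}, and it can now be solved to high accuracy in nearly linear time in any dimension \cite{CLMPS}.

\medskip
Negative weights describe places from which the facility should stay away. The resulting nonconvex problem was studied in the plane in \cite{CHJT,DW}. An, Nam and Yen \cite{ANY} considered the model
\begin{equation}\label{sets}
\min\Big\{f(x):=\sum_{i=1}^p\alpha_i d(x;\Omega_i)-\sum_{j=1}^q\beta_j d(x;\Theta_j)\;\Big|\;x\in S\Big\},
\end{equation}
where $\Omega_i,\Theta_j,S\subset\R^n$ are nonempty closed convex sets and $\alpha_i,\beta_j>0$; see \cite{NRG} for a version with gauges. Its basic case is
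\begin{equation}\label{points}
\min\Big\{f(x):=\sum_{i=1}^p\alpha_i\|x-a_i\|-\sum_{j=1}^q\beta_j\|x-b_j\|\;\Big|\;x\in\R^n\Big\}.
\end{equation}
We call the $a_i$ \emph{attracting sites} and the $b_j$ \emph{repelling sites}. The problem is \emph{balanced} if $\sum_i\alpha_i=\sum_j\beta_j$.

\medskip
Two questions remain open in \cite{ANY}. The first concerns existence. Problem \eqref{points} has a solution if attraction outweighs repulsion, and it is unbounded below if repulsion outweighs attraction. For balanced problems, \cite{ANY} gives a class with solutions and a class without, but no characterization. The second concerns global optimality. The algorithm of \cite{ANY}, a form of the d.c. algorithm (DCA) of Pham Dinh and Le Thi \cite{TA}, finds critical points. In the experiments these appeared to be global solutions, but there was no way to certify this.

\medskip
The aim of this paper is to settle the complexity of both questions for \eqref{points}. We first show that inversion about a critical point other than a site turns its global optimality into the existence question for a balanced problem with one more site. This yields a positive result: for attracting points, one repelling convex set and no constraints, every critical point with negative value is a global solution.

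\medskip
Our main results show that the next cases are already as hard as arbitrary systems of polynomial equations over the reals, when the dimension is part of the input. Solution existence for balanced problems is $\ER$-complete with two repelling sites (Theorem \ref{mainA}). With a single repelling site, whose weight is at most $1/n$ of the total attraction, testing global optimality is $\AR$-complete and approaching any local solution is NP-hard (Theorem \ref{mainB}). With one repelling site fewer, the first problem is a collinearity test and the second is convex. Two further consequences need no hypothesis from complexity theory: all solutions of a balanced problem can be doubly exponentially far away, and nonexistence has in general no semidefinite description.

\medskip
The closest earlier results that we know concern polynomial programs. Murty and Kabadi \cite{MK} proved that testing local optimality is NP-hard. Ahmadi and Zhang proved the same for testing attainment of the optimal value \cite{AZ1} and for finding a point near a local minimizer \cite{AZ2}. For polytopes, \eqref{sets} contains norm maximization \cite[Proposition 4.3]{ANY}, which is NP-hard \cite{BGKL}; there the difficulty lies in the set. We know of no published hardness result for \eqref{points}. The obstacle is that, apart from one term, a reduction may use only positive multiples of Euclidean distances.

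\medskip
Section 2 collects the tools. Section 3 treats the inversion and the tractable cases. In Section 4 every quartic form is built into a problem with one repelling site, and Section 5 derives the main theorems from this construction. Section 6 gives a polynomial-time global approximation method in fixed dimension.

\section{Preliminaries}

Write the objective of \eqref{sets} as $g-h$, where $g$ and $h$ are the two sums. For $S=\R^n$, a point $\ox$ is \emph{critical} if $\partial g(\ox)\cap\partial h(\ox)\ne\emptyset$. In \eqref{points}, away from the sites, this means $\nabla f(\ox)=0$. The \emph{moment} of a balanced problem \eqref{points} is $w:=\sum_i\alpha_ia_i-\sum_j\beta_jb_j$.

\begin{Proposition}\label{infinity}{\rm (Value at infinity; \cite[Lemma 3.9]{ANY})}
If \eqref{points} is balanced, then $\liminf_{\|x\|\to\infty}f(x)=-\|w\|$.
\end{Proposition}

In statements about complexity, all data are rational and written in binary. The class $\ER$ consists of the decision problems that reduce in polynomial time to the solvability of a system of polynomial equations and inequalities over $\R$. Their complements form $\AR$, and ${\rm NP}\subset\ER\subset{\rm PSPACE}$; see \cite{SS}. The letter $C$ denotes positive absolute constants, which may change from line to line.

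\begin{Proposition}\label{quadratic}
Let $\varphi_1,\ldots,\varphi_r$ be quadratic forms on $\R^d$ with integer coefficients.\\[1ex]
{\rm (i) (See \cite{S})} Deciding whether they have a common zero $y\ne0$ is $\ER$-complete.\\
{\rm (ii) (See \cite{JPT})} One can compute an integer $N\ge1$, polynomially bounded in the input size, such that $\min_{\|y\|=1}\sum_j\varphi_j(y)^2$ is either $0$ or at least $4^{-2^N}$.
\end{Proposition}

Let $\QQ_k$ be the set of real quartic forms on $\R^k$ with coefficients in $[-1,1]$. For a quartic form $Q$ put
$$\mu(Q):=\max\Big\{0,\,-\min_{\|\xi\|=1}Q(\xi)\Big\},\qquad \nu(Q):=\min_{\|\xi\|=1}\|\nabla Q(\xi)\|.$$
Thus $\mu(Q)=0$ means that $Q$ is nonnegative. The next lemma is a version of the standard repeated squaring argument; cf. \cite{SS}.

\begin{Lemma}\label{quartic}
Given $\varphi_1,\ldots,\varphi_r$ and $N$ as in Proposition \ref{quadratic}, one can compute in polynomial time a rational $Q\in\QQ_{d+N+2}$ such that $\mu(Q)\le4\cdot16^{-2^N}$, and $\mu(Q)>0$ if and only if the $\varphi_j$ have a common zero $y\ne0$.
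\end{Lemma}
{\bf Proof.} Put $\delta_i:=4^{-2^i}$. In the variables $y,\tau,v_0,\ldots,v_N$ define
$$Q:=64\Big[\sum_j\varphi_j(y)^2+(\|y\|^2-\tau^2)^2+\Big(\tau v_0-\frac{\tau^2}4\Big)^2+\sum_{i<N}(\tau v_{i+1}-v_i^2)^2+v_N^4\Big]-\tau^2v_N^2.$$
If $y$ is a common zero of norm $1$, then $\tau=1$ and $v_i=\delta_i$ give $Q=64\delta_N^4-\delta_N^2<0$.

Conversely, let $Q<0$ at some point. Then $\tau\ne0$, and we may scale so that $\tau=1$. The bracket is less than $\ve^2$, where $\ve:=|v_N|/8$. In particular $v_N^2<\ve$, so $\ve<1/64$. We have $|v_0-\delta_0|<\ve$ and
$$|v_{i+1}-\delta_{i+1}|\le\ve+|v_i-\delta_i|\,(2\delta_i+|v_i-\delta_i|),$$
so $|v_i-\delta_i|\le4\ve$ for all $i$ by induction. Hence $8\ve\le\delta_N+4\ve$, that is, $\ve\le\delta_N/4$. Since $\|y\|^2>1/2$, we get $\sum_j\varphi_j(y/\|y\|)^2<4\ve^2<\delta_N$, and a common zero exists. The bound $|v_N|\le2\delta_N$ also shows that $Q\ge-4\delta_N^2\tau^4$ everywhere. It remains to divide $Q$ by the largest absolute value of its coefficients, which is at least $64$. $\h$

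\section{Solution Existence and Global Optimality}

We begin with two consequences of Proposition \ref{infinity}. The second sharpens \cite[Proposition 3.10]{ANY} and uses the same inequality.

\begin{Proposition}\label{criterion}
Let \eqref{points} be balanced.\\[1ex]
{\rm (i)} A solution exists if and only if $f(x)\le-\|w\|$ for some $x\in\R^n$.\\
{\rm (ii)} If $q=1$, then $f\ge-\|w\|$ on $\R^n$, and a solution exists if and only if the sites are collinear.
\end{Proposition}
{\bf Proof.} (i) We have $\inf f\le-\|w\|$, which gives necessity. If $\inf f<-\|w\|$, then minimizing sequences are bounded and a solution exists. If $\inf f=-\|w\|$, then any point with $f(x)\le-\|w\|$ is a solution.

(ii) Since $\sum_i\alpha_i(x-a_i)+w=\beta_1(x-b_1)$, the triangle inequality gives $f(x)\ge-\|w\|$. Equality holds exactly when $w$ and all the vectors $x-a_i$ lie on one ray from the origin. Then $x-b_1$ lies on that ray too, so the sites are collinear. Conversely, if the sites lie on a line, equality holds far along that line in the direction of $w$, or in either direction if $w=0$. $\h$

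\medskip
For $x\ne0$ put $x^*:=x/\|x\|^2$. If the origin is not a site of \eqref{points}, we define the \emph{inversion} of $f$ by
\begin{equation}\label{inverse}
F(y):=\sum_{i=1}^p\alpha_i\|a_i\|\,\|y-a_i^*\|-\sum_{j=1}^q\beta_j\|b_j\|\,\|y-b_j^*\|-f(0)\|y\|.
\end{equation}
This is the Kelvin transform of potential theory, applied to $f-f(0)$. It is again an objective of the form \eqref{points}. The new site at the origin repels exactly when $f(0)>0$.

\begin{Theorem}\label{inversion}{\rm (Global optimality as nonexistence)}
Suppose that the origin is not a site of \eqref{points}.\\[1ex]
{\rm (i)} The function $F$ is balanced, its moment is $-\nabla f(0)$, and
\begin{equation}\label{kelvin}
F(0)=\sum_i\alpha_i-\sum_j\beta_j,\qquad F(x^*)=\frac{f(x)-f(0)}{\|x\|}\quad(x\ne0).
\end{equation}
{\rm (ii)} Let $\sum_i\alpha_i>\sum_j\beta_j$ and $\nabla f(0)=0$. Then the origin is the unique solution of \eqref{points} if and only if $F$ has no minimizer. Every minimizer $y$ of $F$ satisfies $y\ne0$ and $f(y^*)\le f(0)$.
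\end{Theorem}
{\bf Proof.} The signed weights in \eqref{inverse} add up to $f(0)-f(0)=0$. The moment is $\sum_i\alpha_ia_i/\|a_i\|-\sum_j\beta_jb_j/\|b_j\|=-\nabla f(0)$. Formula \eqref{kelvin} follows from $\|a\|\,\|x^*-a^*\|=\|x-a\|/\|x\|$. In case (ii) the moment vanishes, so $F$ has a minimizer exactly when $F(y)\le0$ for some $y$. Since $F(0)>0$, both assertions follow from \eqref{kelvin}. $\h$

\begin{Theorem}\label{hidden}{\rm (A sufficient condition for global optimality)}
Consider \eqref{sets} with $S=\R^n$, $\Omega_i=\{a_i\}$, $q=1$, and any nonempty closed convex set $\Theta_1$. Every critical point $\ox$ with $f(\ox)<0$ is a global solution.
\end{Theorem}
{\bf Proof.} Translate so that $\ox=0$. Since $f(0)<0$, we have $0\notin\Theta_1$. Let $b$ be the projection of $0$ onto $\Theta_1$, let $\alpha_0\ge0$ be the total weight of the sites $a_i=0$, and put
$$f_1(x):=\sum_{a_i\ne0}\alpha_i\|x-a_i\|-\beta_1\|x-b\|.$$
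Then $f(x)\ge\alpha_0\|x\|+f_1(x)$, with equality at $0$. The functions $d(\cdot;\Theta_1)$ and $\|\cdot-b\|$ have the same gradient at $0$, so criticality means $\|\nabla f_1(0)\|\le\alpha_0$. As $f_1(0)<0$, the inversion $F_1$ of $f_1$ has the single repelling site $b^*$. Proposition \ref{criterion}(ii) gives $F_1\ge-\alpha_0$. By \eqref{kelvin}, $f_1(x)-f_1(0)\ge-\alpha_0\|x\|$, and hence $f(x)\ge f(0)$ for all $x$. $\h$

\medskip
The DCA with exactly solved subproblems decreases $f$, and its cluster points are critical \cite{TA}. So in the setting of Theorem \ref{hidden}, once an iterate has a negative value, every cluster point is a global solution.

\section{Quartic Forms as Location Problems}

We now turn to critical points with positive value. The construction has three parts. Distant attracting sites produce an almost quadratic function, which combines with one repelling site to form a valley along a sphere. Three more sites shape the floor of the valley so that it has a minimum of order six. Finally, the fourth moments of the distant sites insert a prescribed quartic form at that minimum.

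\medskip
The first lemma supplies the moments. It rests on Hilbert's representation of $\|z\|^4$ as a sum of fourth powers of linear forms. Representations of polynomial size, and their use in reductions, are known from \cite{BBH,JHLZ}. We need one with rational unit vectors.

\begin{Lemma}\label{design}
Let $m\ge5k$ be a power of $4$. In time polynomial in $m$ one can compute rational unit vectors $u_i\in\R^m$, rational numbers $\kappa\in(0,1]$ and $\theta\in[m^{-C},1]$, and rational affine maps $Q\mapsto\omega_i$ and $Q\mapsto\tQ$, where $\tQ$ is a quartic form on $\R^m$, such that the following hold for every $Q\in\QQ_k$.\\[1ex]
{\rm (i)} $\omega_i>0$, $\sum_i\omega_i=1$, and
$$\sum_i\omega_i\la u_i,z\ra^2=\frac{\|z\|^2}m,\qquad\sum_i\omega_i\la u_i,z\ra^4=\kappa\|z\|^4-\theta\tQ(z).$$
{\rm (ii)} $\mu(\tQ)=\mu(Q)$ and $\nu(\tQ)\ge m^{-C}\nu(Q)$.
\end{Lemma}
{\bf Proof.} Write $z=(\xi,\zeta)\in\R^k\times\R^l$, where $l=m-k\ge4k$. Put $c:=24k^4$, so that the Laplacian of $Q$ satisfies $|\Delta Q(\xi)|\le\frac c2\|\xi\|^2$. Define
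$$B(\xi):=\frac{c\|\xi\|^2-\Delta Q(\xi)}{2l},\qquad D:=\frac{c-\Delta B}{4(l+2)},\qquad\tQ(z):=Q(\xi)+B(\xi)\|\zeta\|^2+D\|\zeta\|^4.$$
Then $\frac c{4l}\|\xi\|^2\le B(\xi)\le\frac{3c}{4l}\|\xi\|^2$. Hence the constant $\Delta B$ is at most $3c/8$, and $D\ge m^{-C}$. By construction,
\begin{equation}\label{laplace}
\Delta\tQ(z)=c\|z\|^2.
\end{equation}
Since $\tQ(\xi,\zeta)\ge\tQ(\xi,0)=Q(\xi)$, we have $\mu(\tQ)=\mu(Q)$. Let $\|z\|=1$ and $\ve:=\|\nabla\tQ(z)\|$. From $\nabla_\zeta\tQ=(2B(\xi)+4D\|\zeta\|^2)\zeta$ we get $\|\zeta\|\le m^C\ve$. If $\|\zeta\|\ge1/2$, then $\nu(Q)\le4k^4\le m^C\ve$. Otherwise $\|\xi\|\ge1/2$, and
$$\nu(Q)/8\le\|\nabla Q(\xi)\|\le\ve+\|\zeta\|^2\|\nabla B(\xi)\|\le m^C\ve.$$
This proves (ii).

Index the coordinates by the field $\mathbb F_m$. Evaluate a uniformly random polynomial of degree at most $3$ at all its elements, and apply a fixed map $\mathbb F_m\to\{-1,1\}$ that takes both values equally often. This gives a random sign vector $\sigma$, on a sample space of size $m^4$, any four of whose coordinates are independent and unbiased. Therefore $\mathbb E\la\sigma,z\ra^4=3\|z\|^4-2\sum_jz_j^4$, that is,
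$$\tfrac32\|z\|^4-z_1^4=\tfrac12\,\mathbb E\la\sigma,z\ra^4+\sum_{j\ge2}z_j^4.$$
The unit vectors $\sigma/\sqrt m$ are rational. Every rational unit vector $v$ is the image of the first coordinate vector under a rational reflection. Hence $\frac32\|z\|^4-\la v,z\ra^4$ is an explicit positive rational combination of forms $\la u,z\ra^4$ with rational unit vectors $u$.

Rational points are dense in the unit sphere of $\R^4$. So there is a fixed finite set of them whose fourth powers span the quartic forms in four variables. Place this set in every four coordinates of $\R^m$, and call the union $V$. Then $-\tQ(z)=\sum_{v\in V}c_v\la v,z\ra^4$, where the $c_v$ are rational affine functions of $Q$. Choose an integer $K\in[c,m^C]$ with $|c_v|<K$ on $\QQ_k$, and put $\Lambda:=\frac32K|V|$. We obtain
$$\Lambda\|z\|^4-\tQ(z)=\sum_{v\in V}(K+c_v)\la v,z\ra^4+K\sum_{v\in V}\big(\tfrac32\|z\|^4-\la v,z\ra^4\big)=\sum_i\omega_i'\la u_i,z\ra^4,$$
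with $u_i$ independent of $Q$ and $\omega_i'>0$ affine in $Q$. Taking Laplacians and using \eqref{laplace} gives
$$12\sum_i\omega_i'\la u_i,z\ra^2=\big(4(m+2)\Lambda-c\big)\|z\|^2.$$
Thus $W:=\sum_i\omega_i'=m(4(m+2)\Lambda-c)/12$ is independent of $Q$, and $\Lambda\le W\le m^C$. Now (i) holds with $\omega_i:=\omega_i'/W$, $\kappa:=\Lambda/W$ and $\theta:=1/W$. $\h$

\begin{Theorem}\label{realization}{\rm (Realization with one repelling site)}
Given $k$, one can compute in time polynomial in $k$ a dimension $n$ with $k<n\le Ck$, rational points $a_1,\ldots,a_p,b\in\R^n$ with rational norms in $[1,n^2]$, a rational $\beta>0$, and rational affine functions $\alpha_i(Q)$ with the following properties. For every $Q\in\QQ_k$ one has $\alpha_i(Q)>0$ and $n\beta\le\sum_i\alpha_i(Q)\le n^C$. The function
$$f_Q(x):=\sum_{i=1}^p\alpha_i(Q)\|x-a_i\|-\beta\|x-b\|$$
is positive on $\R^n$, and $\nabla f_Q(0)=0$. Moreover:\\[1ex]
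{\rm (i)} If $f_Q(x)\le f_Q(0)$, then $\|x\|^2\le\mu(Q)$.\\
{\rm (ii)} If $\mu(Q)=0$, then the origin is the global minimizer and the only local minimizer of $f_Q$.\\
{\rm (iii)} If $\mu(Q)>0$, then the origin is not a local minimizer, $\min f_Q\le f_Q(0)-n^{-C}\mu(Q)^3$, and every local minimizer $x$ satisfies $\|x\|^2\ge n^{-C}\nu(Q)$.
\end{Theorem}
{\bf Proof.} Let $m$ be the least power of $4$ with $m\ge\max\{5k,m_0\}$, where $m_0$ is a sufficiently large absolute constant. None of the constants in the estimates below depends on $m_0$. Put $n:=m+1$, write $x=(z,t)\in\R^m\times\R$, and let $b=e:=(0,1)$. We use the variables
$$\rho:=\|x\|^2,\qquad s:=\|x-e\|^2-1,\qquad\mbox{so that}\quad t=\frac{\rho-s}2,\quad\|z\|^2=\rho-t^2.$$
For $\tau\ne0$ and $\sigma=1/\tau$, put
\begin{equation}\label{ell}
\ell_\tau:=\|x-\tau e\|-|\tau|=|\tau|\Big(\sqrt{1+\sigma(\sigma-1)\rho+\sigma s}-1\Big).
\end{equation}

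\smallskip
{\bf Step 1.} \emph{The floor of the valley.} Let $r(Y):=\sqrt{1+Y}-1-\frac12Y+\frac18Y^2$ and
$$\psi(\rho,s):=9\,r(2\rho-s)+\tfrac{512}3\,r\big(\tfrac34s-\tfrac3{16}\rho\big)-\tfrac{63}8s^2.$$
By \eqref{ell}, $9\ell_{-1}+128\ell_{4/3}+21t^2=\psi-7\rho+\frac{119}2s$. Put $M:=21m+\frac{63}2$. Since $\ell_1^2=s-2\ell_1$, it follows that
\begin{equation}\label{model}
21(m-1)\rho+21t^2+9\ell_{-1}+128\ell_{4/3}-(42m-56)t-2M\ell_1=M\ell_1^2+\psi.
\end{equation}
The Taylor coefficients of $1,s,\rho,\rho s,\rho^2$ in $\psi$ vanish. With $v=\sqrt{1+Y}$ we have
$$r'(Y)=Y^2\,\frac{v+2}{4v(v+1)^2},$$
and the fraction decreases in $v$. For $0\le\rho\le4$, we have $v\le3$ at $Y=2\rho$ and $v\ge\frac12$ at $Y=-\frac3{16}\rho$. Therefore
$$\psi_\rho(\rho,0)=18\,r'(2\rho)-32\,r'\big(-\tfrac3{16}\rho\big)\ge\big(\tfrac{15}8-\tfrac58\big)\rho^2\qquad(0\le\rho\le4).$$
Fix an absolute constant $\delta\in(0,\frac1{10})$ so small that $\psi$ is smooth on $\Pi:=[0,4+3\delta]\times[-\delta,\delta]$ and $\psi_\rho(\rho,0)\ge\rho^2$ for $0\le\rho\le4+3\delta$. Every point $x$ with $|s|\le\delta$ has $(\rho,s)\in\Pi$.

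\smallskip
{\bf Step 2.} \emph{The sites and weights.} Take $u_i,\omega_i,\kappa,\theta,\tQ$ from Lemma \ref{design}, identify $u_i$ with $(u_i,0)$, and put $R:=m^2$. Define
\begin{align*}
H(x)&:=21mR\sum_i\omega_i\big(\|x-Ru_i\|+\|x+Ru_i\|\big),\\
f(x)=f_Q(x)&:=H(x)+\gamma_1\|x+e\|+\gamma_2\|x-\tfrac43e\|+\gamma_3\|x-Re\|-\beta\|x-e\|.
\end{align*}
The last four weights are chosen below. The function
$$\sqrt{1+X+2\sqrt Y}+\sqrt{1+X-2\sqrt Y}-2$$
extends analytically to a neighborhood of $(0,0)$, with Taylor expansion $X-Y-\frac14(X^2-6XY+5Y^2)+\cdots$. Substitute $X=\rho/R^2$ and $Y=\la u_i,z\ra^2/R^2$, and use Lemma \ref{design}(i). For $\|x\|\le5$ this gives
$$H(x)-H(0)=21(m-1)\rho+21t^2-\frac{21}{4m^3}\Big(\rho^2-\frac{6\rho\|z\|^2}m+5\kappa\|z\|^4\Big)+\eta\tQ(z)+E(x),$$
where $\eta:=105\,\theta/(4m^3)$ and
\begin{equation}\label{remainder}
|E|\le Cm^{-7}\rho^3,\qquad\|\nabla_zE\|\le Cm^{-7}\rho^2\|z\|,\qquad|\partial_tE|\le Cm^{-7}\rho^2|t|.
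\end{equation}
Lemma \ref{design} also yields
\begin{equation}\label{eta}
m^{-C}\le\eta\le Cm^{-3},\qquad\eta|\tQ(z)|\le Cm^{-3}\|z\|^4,\qquad\eta\|\nabla\tQ(z)\|\le Cm^{-3}\|z\|^3.
\end{equation}

First take $(\gamma_1,\gamma_2,\gamma_3,\beta)=(9,128,42m-56,2M)$. By \eqref{model}, $f-f(0)=M\ell_1^2+\psi+\chi+\eta\tQ+E$, where
$$\chi:=(42m-56)(\ell_R+t)-\frac{21}{4m^3}\Big(\rho^2-\frac{6\rho\|z\|^2}m+5\kappa\|z\|^4\Big).$$
This is a function of $(\rho,s)$. It does not depend on $Q$, it vanishes at $(0,0)$, and its Taylor coefficients are rational. On any fixed bounded set, $\ell_R+t$ and its derivatives up to order three are $O(1/R)$. Hence those of $\chi$ are $O(1/m)$.

By \eqref{ell}, the coefficients of $s,\rho,\rho s,\rho^2$ in $\ell_\tau$ are
$${\rm sgn}(\tau)\Big(\frac12,\ \frac{\sigma-1}2,\ -\frac{\sigma(\sigma-1)}4,\ -\frac{\sigma(\sigma-1)^2}8\Big).$$
The entries in parentheses are polynomials in $\sigma$ of degrees $0,1,2,3$. By Vandermonde's formula, the four vectors with $\tau=-1,\frac43,R,1$ form an invertible matrix, and its inverse is bounded uniformly in $m$. We can therefore cancel these four coefficients of $\chi$ exactly, by changing $\gamma_1,\gamma_2,\gamma_3,\beta$ by rational amounts of size $O(1/m)$. This is our final choice of weights. They are positive and independent of $Q$. The total weight in $H$ is $42m^3$, so the stated bounds on the weights hold. We now have
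\begin{equation}\label{normal}
f(x)-f(0)=M\ell_1^2+A(\rho,s)+\eta\tQ(z)+E(x)\qquad(\|x\|\le5),
\end{equation}
where $A-\psi=O(1/m)$ in $C^3(\Pi)$, and the coefficients of $1,s,\rho,\rho s,\rho^2$ in $A$ vanish. In particular $\nabla f(0)=0$. Step 1 and Taylor's formula give
\begin{equation}\label{derivA}
|A_\rho|+|A_s|\le C(\rho^2+|s|),\qquad A_\rho\ge\tfrac12\rho^2-C|s|\qquad\mbox{on }\Pi.
\end{equation}
As functions of $x$ on the ball $\|x\|\le5$, the last three terms of \eqref{normal} are bounded by $C$ and are $C$-Lipschitz. For $A$ this holds because it is the sum of $\chi$, a fixed polynomial in $(\rho,s)$, and a combination of four functions $\ell_\tau$ with bounded coefficients.

\smallskip
{\bf Step 3.} \emph{The values of $f$.} Let $g:=f+\beta\|\cdot-e\|$, a convex function. If $\|x\|=5$, then $\ell_1\ge3$, and \eqref{normal} gives $g(x)-g(0)\ge9M-C+3\beta>5\beta$. By convexity, at every $x$ with $\|x\|\ge5$ we have $g(x)-g(0)>\beta\|x\|$, and $g$ decreases at a rate greater than $\beta$ towards the origin. So such a point satisfies $f(x)>f(0)$ and is not a local minimizer. For $\|x\|\le5$ we have $f(x)\ge42mR(R-5)-6\beta>0$. Hence $f>0$ everywhere.

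Let $\|x\|\le5$, so that $\ell_1^2\ge s^2/49$. If $|s|\le\delta$, then \eqref{derivA} gives
$$A(\rho,s)\ge\tfrac16\rho^3-C|s|(\rho^2+|s|)\ge\tfrac1{12}\rho^3-Cs^2.$$
If $|s|>\delta$, then $M\ell_1^2+A+E\ge M\delta^2/49-C$. In both cases, for large $m_0$,
$$f(x)-f(0)\ge\tfrac1{13}\rho^3+\eta\tQ(z)\ge\tfrac1{13}\rho^2\big(\rho-\mu(Q)\big).$$
This proves (i).

For $\|z\|\le1$, the point $x=(z,1-\sqrt{1-\|z\|^2})$ has $s=0$ and $\rho\le2\|z\|^2$. Hence $f(x)-f(0)\le\eta\tQ(z)+C\|z\|^6$. Suppose $\mu(Q)>0$. Along a direction that minimizes $\tQ$ on the unit sphere, this bound equals $-\eta\mu(Q)\|z\|^4+C\|z\|^6$. So the origin is not a local minimizer. The choice $\|z\|^2=\eta\mu(Q)/(2C)$, which is at most $1$ by \eqref{eta}, gives the bound on $\min f$ in (iii).

\smallskip
{\bf Step 4.} \emph{The local minimizers.} Let $x\ne0$ be a local minimizer. By Step 3, $\|x\|<5$. Moving from $x$ straight towards the sphere $s=0$ decreases $M\ell_1^2$ at the rate $2M|\ell_1|$, while the other terms of \eqref{normal} are $C$-Lipschitz. Thus $|\ell_1|\le C/m$, so $|s|<\delta$ and $f$ is smooth near $x$. The derivative of \eqref{normal} in the direction $x-e$ vanishes. By \eqref{remainder}, \eqref{eta} and \eqref{derivA}, this gives $M|s|\le C(\rho^2+|s|)$. Hence
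\begin{equation}\label{valley}
|s|<C_1\rho^2/m
\end{equation}
for an absolute constant $C_1$. Let $U$ be the open set of points of norm less than $5$ that satisfy \eqref{valley}. On $U$ we have $|s|\le\min\{\delta,\rho/2\}$.

Consider the vector field $T:=((1-t)z,\|z\|^2)$. It satisfies
$$\partial_Ts=0,\qquad\partial_T\rho=2\|z\|^2,\qquad\partial_T\tQ=4(1-t)\tQ,$$
and it runs along the meridians of the spheres centered at $e$, in the direction of increasing $t$. By \eqref{remainder} and \eqref{derivA},
\begin{equation}\label{meridian}
\partial_Tf\ge\tfrac12\rho^2\|z\|^2+4\eta(1-t)\tQ(z)\qquad\mbox{on }U.
\end{equation}
Where $t>1$ we have $\|z\|^2\le\rho^2$, so \eqref{eta} and \eqref{meridian} give $\partial_Tf>0$ unless $z=0$. A point $(0,t)\in U$ with $t>1$ is the upper pole of its sphere, and $f$ increases strictly along the nearby meridians towards it. Thus no point of $U$ with $t>1$ is a local minimizer.

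Our minimizer therefore has $t\le1$. Since $0\le t=(\rho-s)/2\le\frac34\rho$, we get $\|z\|^2=\rho-t^2\ge\rho/4>0$. Now $\partial_Tf(x)=0$ and \eqref{meridian} force $\tQ(z)<0$, so $\mu(Q)>0$. Together with (i), this proves (ii).

Finally, $\nabla_zf(x)=0$ and $\nabla_z\rho=\nabla_zs=2z$. By \eqref{remainder}, \eqref{normal}, \eqref{derivA} and \eqref{valley},
$$\eta\,\nu(\tQ)\|z\|^3\le\eta\|\nabla\tQ(z)\|\le C(M|s|+\rho^2)\|z\|\le C\|z\|^5.$$
In view of \eqref{eta} and Lemma \ref{design}(ii), this completes the proof of (iii). $\h$

\section{Problems with One or Two Repelling Sites}

Let $F_Q$ be the inversion of $f_Q$. Since $f_Q(0)>0$, it is a balanced objective with exactly two repelling sites, $b^*$ and $0$. Its moment is zero. Its sites are rational, lie in the unit ball and do not depend on $Q$. Its weights are rational affine functions of $Q$, because the sites of $f_Q$ have rational norms. Theorems \ref{inversion} and \ref{realization} give
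\begin{equation}\label{equivalence}
F_Q\mbox{ has a minimizer}\iff\mu(Q)>0.
\end{equation}
Recall that a \emph{spectrahedral shadow} is a linear image of the solution set of a linear matrix inequality.

\begin{Theorem}\label{mainA}{\rm (Solution existence in the balanced case)}\\[1ex]
{\rm (i)} Deciding whether a balanced problem \eqref{points} has a solution, with $n$ part of the input, is $\ER$-complete. It remains so for $q=2$.\\
{\rm (ii)} For every $N\ge1$ there is a balanced problem with $q=2$, $n\le CN$, input size polynomial in $N$ and all sites in the unit ball, which has solutions, but only of norm at least $2^{2^N}$.\\
{\rm (iii)} In some fixed dimension there are sites $a_1,\ldots,a_p,b_1,b_2$ with the following property. The positive weight vectors for which \eqref{points} is balanced, has zero moment and has no solution form a convex cone that is not a spectrahedral shadow.
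\end{Theorem}
{\bf Proof.} (i) Replace each norm $\|v\|$ in Proposition \ref{criterion}(i) by a variable $r$ with $r\ge0$ and $r^2=\la v,v\ra$. This shows membership in $\ER$. Hardness follows from Proposition \ref{quadratic}, Lemma \ref{quartic} and \eqref{equivalence}.

(ii) Apply Lemma \ref{quartic} to the zero form on $\R$, for which every $N$ is admissible. Then $0<\mu(Q)\le4\cdot16^{-2^N}$, so $F_Q$ has a minimizer. By Theorems \ref{inversion}(ii) and \ref{realization}(i), every minimizer $y$ satisfies $\|y\|^{-2}\le\mu(Q)$. Hence $\|y\|\ge\frac12\,4^{2^N}\ge2^{2^N}$.

(iii) Take the sites of $F_Q$ for $k=4$. Among positive balanced weights with zero moment, nonexistence means that the objective is positive everywhere. So the set in question is a convex cone. Suppose it is a spectrahedral shadow. Such sets are closed under affine preimages, finite intersections and conic hulls. By \eqref{equivalence}, the set $\{Q\in\QQ_4\;|\;\mu(Q)=0\}$ is then a spectrahedral shadow, and so is the cone of all nonnegative quartic forms in four variables. Scheiderer \cite{Sch} proved that this cone is not one. $\h$

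\medskip
The proof of part (ii) below starts from the Motzkin--Straus form with a threshold that avoids its critical values, in the spirit of \cite{AZ2}.

\begin{Theorem}\label{mainB}{\rm (One repelling site)}
Consider the problems \eqref{points} with $q=1$, $n\beta_1\le\sum_i\alpha_i$ and $n\ge2$ part of the input.\\[1ex]
{\rm (i)} Deciding whether the optimal value is less than a given rational number is $\ER$-complete. Deciding whether a given rational critical point is a global solution is $\AR$-complete. Deciding whether it is a local solution is $\AR$-hard.\\
{\rm (ii)} Unless ${\rm P}={\rm NP}$, no polynomial-time algorithm finds a point within distance $1$ of a local solution.\\
{\rm (iii)} Unless ${\rm P}={\rm NP}$, the optimal value of the problems with $f>0$ cannot be approximated within a factor $1+\ve$ in time polynomial in the input size and $1/\ve$.
\end{Theorem}
{\bf Proof.} (i) The statements ``$f(x)<c$ for some $x$'' and ``$f(x)<f(\ox)$ for some $x$'' are existential, as above. For hardness, use Lemma \ref{quartic} and Theorem \ref{realization} with $\ox=0$ and $c=f_Q(0)$.

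(ii), (iii) Let $G$ be the adjacency matrix of a graph on $k$ vertices, and let $1\le j<k$. It is NP-complete to decide whether the clique number $\omega$ exceeds $j$. By the Motzkin--Straus theorem \cite{MS}, the maximum of $\la\pi,G\pi\ra$ over the standard simplex is $1-1/\omega$. Choose an odd multiple $\lambda$ of $2^{-(k+2)^2}$ in the left half of the interval $(1-\frac1j,1-\frac1{j+1})$, and put
\begin{equation}\label{clique}
Q(\xi):=\tfrac12\Big(\lambda\|\xi\|^4-\sum_{i,l}G_{il}\xi_i^2\xi_l^2\Big)\in\QQ_k.
\end{equation}
Then $\mu(Q)=0$ if $\omega\le j$, and $\mu(Q)\ge1/(4k^2)$ if $\omega>j$. In the first case $\min f_Q=f_Q(0)$, and in the second $\min f_Q\le f_Q(0)-n^{-C}$. Since $0<f_Q(0)\le n^C$, assertion (iii) follows.

We claim that $\nu(Q)\ge2^{-k^C}$. Let $\|\xi\|=1$, $\pi_i:=\xi_i^2$ and $\ve:=\|\nabla Q(\xi)\|^{1/2}$. Since $\partial_iQ=2\xi_i(\lambda-(G\pi)_i)$, there is an index set $I$ such that
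$$|\lambda-(G\pi)_i|\le\ve\quad(i\in I),\qquad\pi_i\le\ve\quad(i\notin I).$$
For fixed $I$, the least $\ve\ge0$ for which these inequalities have a solution in the simplex is the value of a linear program of size polynomial in $k$. So it is either $0$ or at least $2^{-k^C}$. If it were $0$, the linear system
$$G_{II}\pi_I=\lambda'{\bf 1},\qquad\la{\bf 1},\pi_I\ra=1$$
in the unknowns $(\pi_I,\lambda')$ would have a solution with $\lambda'=\lambda$. All solutions have the same $\lambda'$, because $G_{II}$ is symmetric. By Cramer's rule applied to a basic solution, the denominator of $\lambda'$ is at most $(k+1)!<2^{(k+2)^2}$. This contradiction proves the claim.

By Theorem \ref{realization}, the origin is the only local solution if $\omega\le j$, and all local solutions have norm at least $2^{-k^C}$ if $\omega>j$. Multiply all sites by an integer of polynomial length that is at least $3\cdot2^{k^C}$. A point within distance $1$ of a local solution then has norm at most $1$ in the first case and at least $2$ in the second. This proves (ii). $\h$

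\medskip
The instances in Theorem \ref{mainA} are very degenerate. The NP-hardness of the existence question does not depend on this degeneracy.

\begin{Proposition}\label{stable}
There is a constant $C$ such that deciding existence is NP-hard for balanced problems \eqref{points} with $q=2$, sites in the unit ball and weights at most $n^C$, even under the following promise. The answer is unchanged by every perturbation that moves each site and each weight by at most $n^{-C}$ and keeps the problem balanced.
\end{Proposition}
{\bf Proof.} Take $Q$ from \eqref{clique}. If $\omega\le j$, then $F_Q>0$. If $\omega>j$, then \eqref{kelvin} and Theorem \ref{realization}(i),(iii) give $\min F_Q\le-8\ve$, where $\ve:=n^{-C_2}$ for an absolute integer $C_2$. With coordinate vectors $e_1,e_2$, put
$$\Gamma(y):=\sum_{i=1}^2\big(\|y+e_i\|+\|y-e_i\|-2\|y\|\big),\qquad F:=F_Q+\ve\Gamma.$$
Then $F$ is balanced, has zero moment, and has the same repelling sites as $F_Q$. If $\phi_i$ is the angle between $y$ and $e_i$, then $\|y+e_i\|+\|y-e_i\|\ge2(\|y\|^2+\sin^2\phi_i)^{1/2}$. One of the two values $\sin^2\phi_i$ is at least $1/2$. Hence $\frac1{2(1+\|y\|)}\le\Gamma(y)\le4$.

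Write $\varrho:=(1+\|y\|^2)^{1/2}$. On the ball $\|a\|\le2$, the function $a\mapsto\|y-a\|-\varrho+\la y,a\ra/\varrho$ is bounded by $C/\varrho$ and is $C/\varrho$-Lipschitz. So a balanced perturbation $F'$ of size $\delta\le1$, with moment $w'$, satisfies
$$\|w'\|\le n^C\delta,\qquad\big|F'(y)+\la y,w'\ra/\varrho-F(y)\big|\le n^C\delta/\varrho.$$
Let $\delta$ be at most a sufficiently high fixed power of $1/n$. If $\omega\le j$, then $F'>-\|w'\|$ everywhere. If $\omega>j$, then $F'<-\|w'\|$ at a minimizer of $F_Q$. By Proposition \ref{criterion}(i), $F'$ has a minimizer exactly when $\omega>j$. $\h$

\section{Global Approximation in Fixed Dimension}

We return to the model with sets and show that Theorem \ref{mainB}(iii) requires growing dimension. Vigneron \cite{V} approximated the optimum of a sum of nonnegative algebraic functions in time polynomial in $1/\ve$, by cutting space along level sets of the summands. We use his device with polynomials of logarithmic degree on the cells.

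\begin{Theorem}\label{fixed}
Fix $n$. Let the sets $\Omega_i,\Theta_j$ in \eqref{sets} be rational polytopes, possibly single points, and let the weights be rational. Suppose that $S$ is a rational polytope or ball, or that $S=\R^n$ and $\sum_i\alpha_i\ge\sum_j\beta_j$. Given $\ve\in(0,1)$, one can compute a point $x\in S$ with algebraic coordinates and $f(x)\le\inf_Sf+\ve$ in time polynomial in the input size and $\log(1/\ve)$.
\end{Theorem}
{\bf Proof.} Put $W:=\sum_i\alpha_i+\sum_j\beta_j$, and let all the sets $\Omega_i,\Theta_j$ lie in the ball of radius $r\ge1$ about $0$. For any one of them, say $P$, any unit vector $u$ and $t\ge2r$, we have
$$0\le d(tu;P)-t+\max_{a\in P}\la u,a\ra\le r^2/t.$$
If $\sum_i\alpha_i\ge\sum_j\beta_j$, it follows that $f(Tu)\le f(tu)+2Wr^2/T$ for $t\ge T\ge2r$. So $S=\R^n$ can be replaced, with error at most $\ve/2$, by a ball whose radius has polynomial length. Assume from now on that $S$ is bounded.

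Choose an integer $J\ge1$ of polynomial magnitude such that all the distances in \eqref{sets} are at most $2^J$ on $S$ and $2^{-J}W\le\ve/4$. In fixed dimension each polytope $P$ has polynomially many faces, and they can be listed in polynomial time. The polyhedra obtained by adding to each face its normal cone cover $\R^n$. On each of them, $d(\cdot;P)^2$ equals a rational polynomial $\varphi$ of degree at most two. Form the family consisting of the affine functions that define these polyhedra, the polynomials that define $S$, and all the polynomials $\varphi-4^l$ with integers $|l|\le J$.

For a fixed number of variables, the realizable sign conditions of a family of rational polynomials can be listed, with an algebraic point in each, in time polynomial in the number, degrees and coefficient lengths of the polynomials \cite{BPR}. On the part of $S$ with a given sign condition, each distance is either at most $2^{-J}$ or equal to $2^l\sqrt{1-v}$, where $v=1-4^{-l}\varphi\in[0,\frac34]$ with fixed $l$ and $\varphi$. In the first case replace the distance by $0$. In the second, truncate the binomial series at degree $5J$. The error is at most $2^{-J}$ in both cases.

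We obtain a piecewise polynomial $\hat f$ with $|\hat f-f|\le\ve/4$ on $S$. It has polynomially many pieces, each of degree at most $10J$ and with coefficients of polynomial length. Apply the same algorithm to each piece with the added condition $\hat f\le c$, and bisect on $c$. This yields $x\in S$ with $\hat f(x)\le\inf_S\hat f+\ve/2$, and hence $f(x)\le\inf_Sf+\ve$. $\h$

\begin{Remark}{\rm
Theorem \ref{fixed} covers both planar problems of \cite[Example 5.4]{ANY}, in which the targets are points or squares and $S$ is a disc. It is a complexity bound, and we make no claim about practical speed. It also does not decide whether the infimum is attained. We leave open the complexity of the exact existence question in fixed dimension $n\ge2$.}
\end{Remark}

\end{document}
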